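\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\bk}{{\bar{k}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Joint State Sensing and Communication over Multiple Access Channels: A New Outer Bound and Optimal Tradeoffs for Noisy, Weakly Coupled Echoes and Full-Rank Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-alphabet multiple access channel (MAC) is studied in which two transmitters estimate channel states from their echoes while sending messages to a receiver that knows the states. An outer bound on the capacity-distortion region is derived that charges the transmitters for the echo noise they forward. The bound is tight for weighted combinations of rates and distortions when the echoes are noisy and sufficiently weakly coupled, the receiver's channel has full rank, the best local estimates are unique, and no weight exceeds a given multiple of the smaller rate weight. If, in addition, the receiver's transition probabilities are positive and each transmitter has a unique best sensing symbol, then the whole tradeoff between sum rate and sum distortion is determined. These conditions hold on an open set of channels and permit correlated states. A binary example shows that the earlier outer bounds for this model are loose.
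\end{abstract}

\section{Introduction}

Consider two radar-equipped transmitters that share a state-dependent MAC. Transmitter $k$ sends a message to a receiver that knows the state $S=(S_1,S_2)$. It also estimates $S_k$ from an echo $Z_k$, which it may use as generalized feedback. Kobayashi, Hamad, Kramer, and Caire \cite{KHKC} introduced this model. Their outer bound combines dependence balance \cite{HW,TU} with genie-aided estimators, and their inner bound uses the scheme of Willems \cite{Willems}.

Larger inner bounds, in which the transmitters compress and forward their echoes, appear in \cite{AWK,AW,Liu}. Liu \emph{et al.} \cite{Liu} also tightened the sensing part of the outer bound by limiting the rate at which one transmitter can inform the other. For communication alone, Gohari and Kramer \cite{GK} strengthened dependence balance with auxiliary receivers.

In these outer bounds, the rate constraints give echoes to the decoder at no cost. We account for the cost, and show that it can outweigh every benefit of cooperation. The contributions are:
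\begin{itemize}
\item an outer bound for all finite-alphabet channels, which builds on the relay channel converses of \cite{GN,EGN};
\item the exact weighted rate-distortion optimum for noisy, weakly coupled echoes, a full-rank receiver, and unique local estimates, over a range of weights that grows as the coupling decreases;
\item a binary example with a closed-form tradeoff, where the outer bounds of \cite{KHKC,Liu} miss the sum capacity by an amount that does not vanish with the coupling.
\end{itemize}
The second result is a threshold effect: below a positive level of cross-talk, message cooperation and collaborative sensing gain nothing. This resembles the noisy-interference regime \cite{SKC}. It contrasts with the Gaussian MAC, where arbitrarily noisy feedback is useful \cite{LW}. Our assumptions exclude the output feedback example of \cite{KHKC}, which we do not solve.

Section \ref{sec:model} states the model and the results. Section \ref{sec:converse} proves the outer bound, and Section \ref{sec:ach} shows when it is achieved. Section \ref{sec:example} treats the example. Two lemmas are proved in the appendices.

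\section{System Model and Main Results}\label{sec:model}

All alphabets are finite, including the reconstruction alphabets. We write $X=(X_1,X_2)$, $Z=(Z_1,Z_2)$, $\tY=(S,Y)$, and $\bk=3-k$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and logarithms are natural except in Section \ref{sec:example}. The states are i.i.d.\ with pmf $P_S$, and the channel $P_{YZ|XS}$ is memoryless. A code of length $n$ has
\begin{itemize}
\item independent uniform messages $W_k\in[1:2^{nR_k}]$, $k=1,2$;
\item encoders that choose $X_{ki}$ as a function of $(W_k,Z_k^{i-1})$;
\item a decoder that estimates $W=(W_1,W_2)$ from $\tY^n$;
\item estimators that compute $\hat S_k^n$ from $(W_k,Z_k^n)$, which determines $X_k^n$.
\end{itemize}
The distortion functions $d_k$ take values in $[0,d_{\max}]$. A tuple $(R_1,R_2,D_1,D_2)$ is achievable if, for every $\epsilon>0$, some code has average error probability at most $\epsilon$ and $\frac1n\sum_i\EE[d_k(S_{ki},\hat S_{ki})]\le D_k+\epsilon$ for $k=1,2$. The closure of the set of rate pairs achievable with distortions $D_1,D_2$ is $\Cc(D_1,D_2)$.

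\subsection{Outer Bound}

A \emph{separator} is a channel from $(X,\tY,Z)$ to auxiliary outputs $(J,N_1,N_2)$ such that $Z_k$ is a function of $(X_k,J,N_k)$ for $k=1,2$, and
\begin{align}\label{eq:sep}
P(s,j,n_1,n_2|x)=\prod_{k=1}^2 a_k(x_k,j,n_k)\,g_k(s,j,n_k)
\end{align}
for some nonnegative functions $a_k,g_k$. Every channel has a separator, for instance $J=(X,Z)$ with constant $N_1,N_2$. Put
\[
K_0=(S,J),\qquad K_1=(J,N_1),\qquad K_2=(J,N_2),\qquad K=(S,J,N_1,N_2).
\]
We call finite-valued random variables $T,U_1,U_2,W_1,W_2,V,F_1,F_2$ \emph{admissible} if, with $A=(T,U_1,U_2)$,
\begin{itemize}
\item[(i)] $W_1-U_1-T-U_2-W_2$ is a Markov chain, and $X_k$ is a function of $(W_k,U_k)$;
\item[(ii)] $WA-X-\tY ZK$ is a Markov chain whose last step is given by $P_S$, the channel, and the separator;
\item[(iii)] $VF_1F_2-WAZ-\tY K$ is a Markov chain.
\end{itemize}
For such variables, define
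\[
\nu=I(V;Z|WA\tY),\qquad \Delta(G|B)=I(V;G|B)-I(V;\tY|B).
\]

\begin{theorem}\label{th:outer}
Fix any separator. Every achievable tuple lies in the closure of the set of real tuples that satisfy, for some admissible variables, some functions $\chi_1,\chi_2$, and $k=1,2$,
\begin{subequations}\label{eq:rates}
\begin{align}
R_k&\le I(X_k;Y|SX_\bk A)+\Delta(K|W_\bk A)-\nu\label{eq:ra}\\
R_1+R_2&\le I(X;Y|SA)+\Delta(K|A)-\nu\label{eq:rb}\\
R_1+R_2&\le I(X;Y|ST)+\Delta(K_0|T)-\nu\label{eq:rc}\\
R_1+R_2&\le I(X;Y|S)-\nu\label{eq:rd}
\end{align}
\end{subequations}
and the sensing constraints
\begin{subequations}
\begin{align}
D_k&\ge\EE[d_k(S_k,\chi_k(W_k,U_k,Z_k,F_k))]\label{eq:dist}\\
I(F_k;K|W_kAK_k)&=I(A;K_k|W_kU_k).\label{eq:flow}
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}
The term $\nu$ is the rate of echo noise that the encoders pass to the receiver. Constraint \eqref{eq:flow} balances what future observations tell transmitter $k$ about the present against what its present observation tells it about the past. The pmf $P_X$ is the time-averaged input pmf of the code, as in \cite[Theorem 1]{KHKC}. The constraints of that theorem may therefore be appended with the same $P_X$. The resulting bound is never weaker, and Section \ref{sec:example} shows that it can be strictly stronger. We give no cardinality bounds, and none are needed below.
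\end{remark}

\begin{remark}
Controlling the dependence of the inputs through an auxiliary output is an idea of \cite{HW}; see also \cite{GK}. Pairing the future of one receiver with the past of another follows \cite{GN,EGN}, and \eqref{eq:rd} is the two-message form of \cite[Eq.~(6)]{EGN}. Equation \eqref{eq:flow} is a conservation law of the kind in \cite{Massey}, and it plays the role of the rate-limited sensing constraints of \cite{Liu}. The new feature is the use of two nested pasts, $T$ and $A$, tied together by the same $\nu$ and by the chain in (i).
\end{remark}

\subsection{Weakly Coupled Echoes}

We say that the echoes are \emph{$\delta$-coupled} if there are channels $P_1^\circ,P_2^\circ$ with
\begin{align}\label{eq:coupled}
P(y,z|x,s)=P(y|x,s)\,P_1^\circ(z_1|x_1,s)\,P_2^\circ(z_2|x_2,s)\,\bigl(1+\phi(x,s,y,z)\bigr),\qquad|\phi|\le\delta.
\end{align}
Each echo may depend strongly on its own input and on both states. The states may be correlated, so $Z_2$ may say more about $S_1$ than $Z_1$ does. For a constant $0<\rho<1$, consider the following conditions.
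\begin{itemize}
\item[(A1)] \emph{Noisy echoes:} $P_S(s)\ge\rho$ and $P_k^\circ(z_k|x_k,s)\ge\rho$, where $s$ ranges over the support $\Sc$ of $P_S$.
\item[(A2)] \emph{Full rank:} $\|\sum_x\xi(x)P_{\tY|X}(\cdot|x)\|\ge\rho\|\xi\|$ for every real vector $\xi$.
\item[(A3)] \emph{Unique local estimates:} there are functions $\psi_k$ such that, for all $x_k,z_k$ and $\hat s\ne\psi_k(x_k,z_k)$,
\[
\sum_sP_S(s)P_k^\circ(z_k|x_k,s)\bigl[d_k(s_k,\hat s)-d_k(s_k,\psi_k(x_k,z_k))\bigr]\ge\rho .
\]
\end{itemize}
Let $c_k(x)=\EE[d_k(S_k,\psi_k(X_k,Z_k))|X=x]$, and let $c_k^\circ(x_k)$ be the same cost computed with $P_k^\circ$. One part of the result also uses
\begin{itemize}
\item[(A4)] $P(y|x,s)\ge\rho$, and there are symbols $x_k^*$ with $c_k^\circ(x_k)\ge c_k^\circ(x_k^*)+\rho$ for all $x_k\neq x_k^*$.
\end{itemize}

Take nonnegative weights $\mu_1,\mu_2,\lambda_1,\lambda_2$, and number the users so that $\mu_1\ge\mu_2$. Write $\lambda_{\max}$ and $\lambda_{\min}$ for the larger and smaller of $\lambda_1,\lambda_2$. For independent inputs with pmfs $p_1,p_2$, let
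\[
L(p_1,p_2)=\mu_2I(X;Y|S)+(\mu_1-\mu_2)I(X_1;Y|SX_2)-\sum_k\lambda_k\EE[c_k(X)],\qquad L^*=\max_{p_1,p_2}L(p_1,p_2).
\]

\begin{theorem}\label{th:exact}
There is a $\kappa>0$, depending only on $\rho$, $d_{\max}$, and the alphabet sizes, with the following property. Let $M\ge1$, and let the echoes be $\delta$-coupled and satisfy (A1)--(A3). Then
\begin{align}\label{eq:main}
\max_{\text{achievable }(R_1,R_2,D_1,D_2)}\ \sum_{k=1}^2(\mu_kR_k-\lambda_kD_k)=L^*
\end{align}
in each of the following cases:
\begin{itemize}
\item[(a)] $\delta\le\kappa M^{-3}$ and $\max\{\mu_1,\lambda_{\max}\}\le M\mu_2$;
\item[(b)] (A4) holds, $\delta\le\kappa M^{-6}$, $\mu_1\le M\mu_2$, and $\lambda_{\max}\le M\lambda_{\min}$.
\end{itemize}
\end{theorem}

Let $\Cc_0(D_1,D_2)$ be the set of rate pairs with
\[
R_k\le I(X_k;Y|SX_\bk Q),\qquad R_1+R_2\le I(X;Y|SQ),\qquad\EE[c_k(X)]\le D_k,\qquad k=1,2,
\]
for some Markov chain $X_1-Q-X_2$.

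\begin{cor}\label{cor}
Let the echoes be $\delta$-coupled and satisfy (A1)--(A3). With a possibly smaller $\kappa$, the following hold.
\begin{itemize}
\item[(a)] Suppose some input pmf has $\EE[c_k(X)]\le D_k-\gamma$ for $k=1,2$, where $0<\gamma\le1$. If $\delta\le\kappa(\gamma/M)^3$ and $\mu_2\le\mu_1\le M\mu_2$, then $\mu_1R_1+\mu_2R_2$ has the same maximum over $\Cc(D_1,D_2)$ and over $\Cc_0(D_1,D_2)$.
\item[(b)] If (A4) holds and $\delta\le\kappa$, then for every $D$ the largest sum rate achievable with $D_1+D_2\le D$ is
\[
\max\bigl\{I(X;Y|SQ):\ X_1-Q-X_2,\ \ \EE[c_1(X)+c_2(X)]\le D\bigr\}.
\]
\end{itemize}
\end{cor}

\begin{remark}
Condition (A2) holds for some $\rho$ exactly when the pmfs $P_{\tY|X}(\cdot|x)$ are linearly independent. The other conditions exclude only zeros and ties. If a channel with $\delta=0$ satisfies (A1)--(A4), then all nearby channels on the same alphabets satisfy them with $\rho/2$ and a small $\delta$. Thus Corollary \ref{cor}(b) gives the entire tradeoff curve on an open set of channels. The maximizer of $L$ need not be unique, so points that require time sharing are covered. We have not optimized $\kappa$ or the exponents.
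\end{remark}

\section{Converse}\label{sec:converse}

We prove Theorem \ref{th:outer} by repeated use of one identity.

\begin{lemma}\label{lem:id}
For any finite-valued $B$, $G^n$, and $O^n$,
\[
H(O^n|B)=\sum_{i=1}^n\Bigl[H(O_i|BG^{i-1})+I(O_{i+1}^n;G_i|BG^{i-1})-I(O_{i+1}^n;O_i|BG^{i-1})\Bigr].
\]
\end{lemma}
\begin{proof}
The chain rule gives $H(O^n|B)=\sum_i[H(O_i|BG^{i-1}O_{i+1}^n)+I(G^{i-1};O_i|BO_{i+1}^n)]$. By the Csisz\'ar sum identity \cite[Sec.~2.3]{EK}, the mutual informations sum to $\sum_iI(O_{i+1}^n;G_i|BG^{i-1})$.
\end{proof}

\paragraph{Auxiliary Variables}
Take a code, and apply the separator to each channel use with fresh randomness. Let $Q$ be uniform on $[1:n]$ and independent of everything else. Let $W_1,W_2$ be the messages, and set
\[
T=(Q,K_0^{Q-1}),\qquad U_k=(Q,K_k^{Q-1}),\qquad V=\tY_{Q+1}^n,\qquad F_k=K_{k,Q+1}^n .
\]
The channel variables are those at time $Q$. Then $A$ is equivalent to $(Q,K^{Q-1})$.

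By induction, $(W_k,K_k^{i-1})$ determines $Z_k^{i-1}$ and $X_k^i$. By \eqref{eq:sep}, the pmf of $(W,K^{i-1})$ is
\[
\prod_{k=1}^2\Bigl[P(w_k)\prod_{t<i}a_k(x_{kt},j_t,n_{kt})\Bigr]\Bigl[\prod_{t<i}g_k(s_t,j_t,n_{kt})\Bigr].
\]
The first bracket depends only on the value of $(W_k,U_k)$, and the second only on that of $(T,U_k)$. This proves (i). Property (ii) holds because the channel is memoryless. For (iii), note that $(W,K^{i-1},Z_i)$ determines $(W,Z^i)$, and that all variables after time $i$ are generated from $(W,Z^i)$ and fresh randomness.

\paragraph{Rates}
Since $Z$ is a function of $(W,A,K)$, property (iii) gives $I(V;K|WA)=I(V;Z|WA)=I(V;Z\tY|WA)$. Hence $\Delta(K|WA)=\nu$. Lemma \ref{lem:id} with $O=\tY$, and with $G=K$ or $G=K_0$, now yields
\begin{align*}
\tfrac1nH(\tY^n|W)&=H(\tY|X)+\nu\\
\tfrac1nH(\tY^n|W_\bk)&=H(\tY|W_\bk A)+\Delta(K|W_\bk A)\le H(\tY|X_\bk A)+\Delta(K|W_\bk A)\\
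\tfrac1nH(\tY^n)&=H(\tY|A)+\Delta(K|A)=H(\tY|T)+\Delta(K_0|T).
\end{align*}
Also $\frac1nH(\tY^n)\le H(\tY)$. Up to terms that vanish with the error probability, Fano's inequality gives
\[
R_k\le\tfrac1n[H(\tY^n|W_\bk)-H(\tY^n|W)],\qquad R_1+R_2\le\tfrac1n[H(\tY^n)-H(\tY^n|W)].
\]
Because $S$ is independent of $(X,A)$, we obtain \eqref{eq:rates}.

\paragraph{Distortion}
The sequence $Z_k^n$ can be computed recursively from $(W_k,K_k^{i-1},Z_{ki},K_{k,i+1}^n)$, which gives \eqref{eq:dist}. Lemma \ref{lem:id} with $O=K_k$, $G=K$, and $B=W_k$ gives
\[
\tfrac1nH(K_k^n|W_k)=H(K_k|W_kA)+I(F_k;K|W_kAK_k).
\]
By the chain rule, the left side equals $H(K_k|W_kU_k)$. This proves \eqref{eq:flow} and completes the proof of Theorem \ref{th:outer}.

\section{Achievability and Optimality}\label{sec:ach}

This section proves Theorem \ref{th:exact} and Corollary \ref{cor}. The letter $C$ denotes constants that depend only on $\rho$, $d_{\max}$, and the alphabet sizes, and it may change from line to line. A term $O(\tau)$ is at most $C\tau$ in absolute value.

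\paragraph{Achievability}
Use ordinary MAC codes with time sharing, ignore the echoes when encoding, and put out $\hat S_{ki}=\psi_k(X_{ki},Z_{ki})$. This achieves $\Cc_0(D_1,D_2)$; see also \cite[Theorem 2]{KHKC} with constant $V_1,V_2$. The corner point that favors user 1 shows that the left side of \eqref{eq:main} is at least $L^*$. It remains to evaluate Theorem \ref{th:outer} for a suitable separator.

\paragraph{Choice of Separator}
We may assume $\delta>0$. Let $m=|\Xc_1||\Zc_1||\Xc_2||\Zc_2||\Sc|$ and $\tau=(m\delta)^{1/3}$. By the choice of $\kappa$, we can take $\tau$ below any given constant.

Let $N_k$ be a random table, that is, a map from $\Xc_k$ to $\Zc_k$. Its entry at $X_k$ is $Z_k$. Its entry at each $x_k\ne X_k$ is drawn independently from $P_k^\circ(\cdot|x_k,S)$. Write
\[
P_k^\circ(n_k|s)=\prod_{x_k}P_k^\circ(n_k(x_k)|x_k,s),\qquad \bar\phi(x,s,z)=\sum_yP(y|x,s)\phi(x,s,y,z).
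\]
With $z_k=n_k(x_k)$, we then have
\[
P(s,n_1,n_2|x)=P_S(s)P_1^\circ(n_1|s)P_2^\circ(n_2|s)\bigl(1+\bar\phi(x,s,z)\bigr).
\]

We use $J$ to split the last factor. Let $j=(x',s',z',\sigma_1,\sigma_2)$, where $(x',s',z')$ ranges over the $m$ values of $(x,s,z)$ and $\sigma_1,\sigma_2\in\{\pm1\}$. Let $\pi$ be the uniform pmf on these tuples, and define
\[
\alpha_k=1+\tau\sigma_k\one\{(x_k,z_k)=(x_k',z_k')\},\quad k=1,2,\qquad
\alpha_0=1+\frac{m}{\tau^2}\,\sigma_1\sigma_2\,\bar\phi(x',s',z')\,\one\{s=s'\}.
\]
All three lie in $[1-\tau,1+\tau]$. Averaging $\alpha_0\alpha_1\alpha_2$ over the signs leaves only the constant term and the product of all three perturbations. Hence $\sum_j\pi(j)\alpha_0\alpha_1\alpha_2=1+\bar\phi(x,s,z)$, and we may draw $J$ from
\begin{align}\label{eq:J}
P(j|x,s,z)=\frac{\pi(j)\,\alpha_0\alpha_1\alpha_2}{1+\bar\phi(x,s,z)}=\pi(j)(1+O(\tau)).
\end{align}
It follows that
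\begin{align}\label{eq:weak}
P(s,j,n_1,n_2|x)=P_S(s)P_1^\circ(n_1|s)P_2^\circ(n_2|s)\,\pi(j)\,\alpha_0\alpha_1\alpha_2,\qquad\alpha_0\alpha_1\alpha_2=1+O(\tau).
\end{align}
This has the form \eqref{eq:sep} with $a_k=\alpha_k$. So we have a separator whose output $K$ depends only weakly on $X$.

\paragraph{Rates and Distortions}
For this separator and all admissible variables, we have the following two bounds. They are proved in Appendices \ref{app:rate} and \ref{app:dist}.

\begin{lemma}\label{lem:rate}
If $B$ is a function of $(W,A)$, then $\Delta(K|B)\le(1+C\tau)\nu$ and $\Delta(K_0|B)\le C\tau\nu$.
\end{lemma}

\begin{lemma}\label{lem:dist}
Let $b_\bk(U_k)$ be any pmf on $\Xc_\bk$ that is determined by $U_k$. Then \eqref{eq:dist} and \eqref{eq:flow} imply
\[
D_k\ge\EE[c_k(X)]-C\tau^2\,\EE\bigl\|P_{X_\bk|U_\bk}-b_\bk(U_k)\bigr\|^2 .
\]
\end{lemma}

By Lemma \ref{lem:dist}, a transmitter can improve its partner's estimate only by varying its input pmf in a way that the partner cannot predict. We show next that such variation costs more in rate than it gains in distortion.

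\paragraph{Combining the Bounds}
Consider case (a). If $\mu_2=0$, then all weights vanish, so assume $\mu_2>0$. Lemma \ref{lem:rate} turns \eqref{eq:ra}--\eqref{eq:rc} into
\begin{align*}
R_1&\le I(X_1;Y|SX_2A)+C\tau\nu\le I(X_1;Y|SX_2T)+C\tau\nu\\
R_1+R_2&\le I(X;Y|SA)+C\tau\nu\\
R_1+R_2&\le I(X;Y|ST)-\nu+C\tau\nu .
\end{align*}
By (i), the inputs are independent given $T$. They are also independent given $A$, with $P_{X_k|A}=P_{X_k|U_k}$. Define
\[
\Gamma=L^*-\EE\bigl[L(P_{X_1|U_1},P_{X_2|U_2})\bigr]\ge0,\qquad
\Phi=\sum_k\bigl(\mu_kR_k-\lambda_k\EE[c_k(X)]\bigr).
\]
Write $\mu_1R_1+\mu_2R_2=\mu_2(R_1+R_2)+(\mu_1-\mu_2)R_1$. The bounds conditioned on $A$ and on $T$ give, respectively,
\begin{align}\label{eq:two}
\Phi\le L^*-\Gamma+C\tau\mu_1\nu,\qquad\Phi\le L^*-\mu_2\nu+C\tau\mu_1\nu .
\end{align}

Fix $p_1$, and let $b$ maximize $L(p_1,\cdot)$. As a function of $p_2$, $L$ equals $\mu_2H(\tY)$ plus a concave function. Pinsker's inequality gives
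\[
H\Bigl(\frac{P+P'}2\Bigr)\ge\frac{H(P)+H(P')}{2}+\frac{\|P-P'\|^2}{8}.
\]
Together with (A2), this shows that for every $p_2$,
\[
L(p_1,b)\ge L\Bigl(p_1,\frac{b+p_2}2\Bigr)\ge\frac{L(p_1,b)+L(p_1,p_2)}2+\frac{\mu_2\rho^2}8\|p_2-b\|^2 .
\]
Thus $L^*-L(p_1,p_2)\ge\mu_2\rho^2\|p_2-b\|^2/4$. The same argument applies to the first argument of $L$, because $I(X_1;Y|SX_2)$ is concave in $p_1$. Now let $b_\bk(U_k)$ be a maximizing response to $P_{X_k|U_k}$. Then
\[
\Gamma\ge\frac{\mu_2\rho^2}4\,\EE\bigl\|P_{X_\bk|U_\bk}-b_\bk(U_k)\bigr\|^2,\qquad k=1,2,
\]
and Lemma \ref{lem:dist} gives $\lambda_kD_k\ge\lambda_k\EE[c_k(X)]-C\tau^2M\Gamma$. Averaging the two bounds in \eqref{eq:two}, we obtain
\[
\sum_k(\mu_kR_k-\lambda_kD_k)\le L^*-\Bigl(\frac12-C\tau^2M\Bigr)\Gamma-\Bigl(\frac12-C\tau M\Bigr)\mu_2\nu .
\]
Since $\tau M\le(m\kappa)^{1/3}$, the right side is at most $L^*$ for small $\kappa$. This proves case (a).

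\paragraph{Large Sensing Weights}
Consider case (b), and let $C_1=(2/\rho)\log(1/\rho)$. If $\lambda_{\min}\le C_1\mu_1$, then $\lambda_{\max}\le C_1M^2\mu_2$. Case (a) then applies with $(1+C_1)M^2$ in place of $M$, after reducing $\kappa$.

Suppose instead that $\lambda_{\min}>C_1\mu_1$. Let $x^*=(x_1^*,x_2^*)$ and $\omega=\Pr(X\ne x^*)$. By \eqref{eq:rd} and (A4),
\[
R_1+R_2\le I(X;Y|S)\le\EE\bigl[D\bigl(P_{Y|XS}(\cdot|X,S)\,\|\,P_{Y|XS}(\cdot|x^*,S)\bigr)\bigr]\le\omega\log(1/\rho).
\]
Hence $\mu_1R_1+\mu_2R_2\le\omega\rho\lambda_{\min}/2$. Lemma \ref{lem:dist}, with $b_\bk$ the point mass at $x_\bk^*$, gives $D_k\ge\EE[c_k(X)]-C\tau^2\omega$. Moreover, $|c_k(x)-c_k^\circ(x_k)|\le\delta d_{\max}\le C\tau^2$. By (A4), therefore,
\[
\sum_k(\mu_kR_k-\lambda_kD_k)\le-\sum_k\lambda_kc_k(x^*)-\omega\lambda_{\min}\Bigl(\frac\rho2-C\tau^2M\Bigr).
\]
The first term on the right is the value of $L$ at the constant inputs $x^*$, and the last parenthesis is positive for small $\kappa$. This completes the proof of Theorem \ref{th:exact}.

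\paragraph{Proof of Corollary \ref{cor}}
In part (a), the optimization over $\Cc_0(D_1,D_2)$ is convex because of time sharing, and it is strictly feasible. Its value therefore equals $L^*+\sum_k\lambda_kD_k$ for some multipliers $\lambda_k\ge0$. Constant inputs show that $L^*\ge-\sum_k\lambda_k(D_k-\gamma)$, so
\[
\gamma(\lambda_1+\lambda_2)\le L^*+\sum_k\lambda_kD_k\le\mu_1\log(|\Xc_1||\Xc_2|).
\]
Now apply Theorem \ref{th:exact}(a) with $CM/\gamma$ in place of $M$.

In part (b), consider the pairs $(R,D)$ with $R\le I(X;Y|SQ)$ and $D\ge\EE[c_1(X)+c_2(X)]$ for some $X_1-Q-X_2$. They form a closed convex set. By Theorem \ref{th:exact}(b) with $M=1$, every supporting half-plane of this set contains all achievable pairs $(R_1+R_2,D_1+D_2)$.

\section{Example}\label{sec:example}

We keep the receiver of the example in \cite{KHKC}, and give each transmitter a noisy echo with cross-talk:
\[
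Y=S_1X_1+S_2X_2,\qquad Z_k=S_kX_k\oplus B_kX_\bk\oplus E_k .
\]
The inputs are binary. The variables $S_k$, $B_k$, $E_k$, $k=1,2$, are independent and Bernoulli with parameters $p_s$, $\beta$, and $q$, respectively. We use Hamming distortion and measure rates in bits. Let $\eta=\min\{p_s,1-p_s\}$, and assume $0<q<\eta<1/2$.

Take $P_k^\circ$ to be the echo channel at $\beta=0$. For $\beta\le q$, the echoes are $(3\beta/q)$-coupled and (A1) holds. To check (A2), suppose $\sum_x\xi(x)P_{\tY|X}(\cdot|x)=0$. The state $(1,1)$ forces $\xi(0,0)=\xi(1,1)=0$, and the states $(1,0)$ and $(0,1)$ then force $\xi=0$. Condition (A3) holds with $\psi_k(1,z)=z$ and with $\psi_k(0,z)$ equal to the more likely state. The resulting cost is
\[
c_k(x)=\eta(1-x_k)+qx_k+\beta(1-2q)x_1x_2 .
\]

\subsection{Optimal Tradeoff}

\begin{cor}
Fix $p_s$, $q$, and $a_0\in[1/2,1)$. For all sufficiently small $\beta$ and all $a\in[1/2,a_0]$, the sum capacity at $D_1=D_2=D(a)$ is $R(a)$, where $H_2$ is the binary entropy function and
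\[
R(a)=2p_sH_2(a)-2p_s^2a(1-a),\qquad D(a)=\eta(1-a)+qa+\beta(1-2q)a^2 .
\]
The sum capacity without distortion constraints is $R(1/2)=2p_s-p_s^2/2$.
\end{cor}
\begin{proof}
For independent inputs with $\Pr(X_k=1)=a_k$,
\[
I(X;Y|S)=p_s(1-p_s)[H_2(a_1)+H_2(a_2)]+p_s^2H(X_1+X_2),
\]
which equals $R(a)$ at $a_1=a_2=a$. The entropy of a sum of independent Bernoulli variables is jointly concave in their parameters \cite{HJ}, so this function is strongly concave.

Take $\mu_1=\mu_2=1$ and $\lambda_1=\lambda_2=R'(a)/(2D'(a))$. These multipliers are nonnegative and bounded, uniformly for $a\in[1/2,a_0]$ and small $\beta$. The only nonlinear cost term is proportional to $\beta$, so $L$ is concave for small $\beta$. The point $(a,a)$ is stationary and hence a maximizer. The claims follow from Theorem \ref{th:exact}(a), where $a=1/2$ gives $\lambda_1=\lambda_2=0$.
\end{proof}

\subsection{Earlier Outer Bounds}

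Let $D_1=D_2=\eta$. Constant estimates suffice here, so all sensing constraints are inactive, including those added in \cite{Liu}. What remains of \cite[Theorem 1]{KHKC} is
\[
R_k\le I(X_k;YZ|SX_\bk T'),\qquad R_1+R_2\le\min\{I(X;YZ|ST'),\,I(X;Y|S)\},
\]
subject to $I(X_1;X_2|T')\le I(X_1;X_2|ZT')$.

Let $T'$ be uniform on $\{\pm1\}$. Given $T'$, let the inputs be independent and Bernoulli with parameter $1/2+tT'$. The dependence balance constraint then holds, and for every $\beta$,
\begin{align}\label{eq:corr}
I(X;Y|S)=R(1/2)+2p_s^2t^2+O(t^4).
\end{align}
At $t=\beta=0$, the two individual bounds sum to $2p_s>R(1/2)$. Also $I(X;YZ|ST')>R(1/2)$ there, because $Z$ helps to distinguish the inputs $(0,1)$ and $(1,0)$ in state $(1,1)$. Fix a small $t>0$. By continuity, the bound exceeds the sum capacity by a positive constant for all small $\beta$.

A second gap concerns the corner points. Independent inputs satisfy the dependence balance constraints. Hence both \cite[Theorem 1]{KHKC} and \cite[Corollary 4]{GK} contain the cut-set pentagon
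\[
R_k\le I(X_k;YZ_\bk|SX_\bk),\qquad R_1+R_2\le I(X;Y|S)
\]
of independent uniform inputs. Enhancing the outputs by auxiliary receivers only enlarges this pentagon. For $\beta>0$, the echo $Z_2$ carries information about $X_1$ even when $S_1=0$. So the pentagon contains $(p_s+t,\ p_s-p_s^2/2-t)$ for small $t>0$. For small $\beta$, Theorem \ref{th:exact}(a) gives $2R_1+R_2\le3p_s-p_s^2/2$ and excludes this pair.

\subsection{Role of the Assumptions}

Some restriction on the weights is necessary. Let $R_2=0$, and let transmitter 2 act as a compress-forward relay with independent uniform inputs. The rate $R_1=I(X_1;\tY\hat Z_2|X_2)$ is achievable if $I(Z_2;\hat Z_2|X_2\tY)\le I(X_2;\tY)$ \cite[Theorem 6]{CEG}. A sufficiently erased copy $\hat Z_2$ of $Z_2$ meets this constraint and gives $R_1>p_s$. Thus \eqref{eq:main} fails at $\mu_1=1$, $\mu_2=\lambda_1=\lambda_2=0$ for every $\beta>0$.

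The rank condition cannot be dropped either. Append to $X_1$ a bit that $Y$ ignores. Append to $Z_2$ a copy of this bit, flipped with probability $(1-\beta)/2$. The coupling still vanishes with $\beta$, and (A1) and (A3) still hold. In \cite[Theorem 2]{KHKC}, take $U=T'$ and the inputs of \eqref{eq:corr}. Let $V_1$ be the new bit, uniform and independent of the rest, and let $V_2$ be constant. For small $t$, this achieves the sum rate
\[
\min\{I(X;Y|S),\ I(X;Y|SU)+I(V_1;Z_2|X_2U)\}.
\]
For every $\beta>0$, it exceeds $R(1/2)$ when $t>0$ is small enough.

\appendices

\section{Proof of Lemma \ref{lem:rate}}\label{app:rate}

We use the standard Doeblin bound. If $V-G-G'$ is a Markov chain and $P(g'|g)\ge\theta\,r(g')$ for some pmf $r$ and all $g,g'$, then
\begin{align}\label{eq:doeblin}
I(V;G')\le(1-\theta)I(V;G).
\end{align}
Indeed, $G'$ can be generated from a copy of $G$ that is erased with probability $\theta$.

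Condition on a value of $B$. By (ii) and (iii), the input $X$ has some pmf, the channel and separator act on it, and $V-XZ-\tY K$ is a Markov chain. Under this conditioning, write
\[
\nu_0=I(V;Z|X\tY),\qquad I_Z=I(V;Z|X),\qquad I_Y=I(V;Y|S).
\]
The average of $\nu_0$ over $B$ is $I(V;Z|X\tY B)\le I(VWA;Z|X\tY B)=\nu$, where the equality uses (ii). So it suffices to prove the two inequalities for each value of $B$, with $\nu_0$ in place of $\nu$.

\emph{Step 1: the receiver does not see the echo noise.}
By \eqref{eq:coupled} and (A1), $P(z|x,\tilde y)\ge\rho^2/2$. Hence $P(\tilde y|x,z)\ge(\rho^2/2)P(\tilde y|x)$. Applying \eqref{eq:doeblin} for each $x$ gives
\begin{align}\label{eq:s1}
\nu_0=I_Z-I(V;\tY|X)\ge(\rho^2/2)I_Z .
\end{align}
Summing the same lower bound over $y$ shows that $P(s|x,z)\ge\rho^3/2$, and so $P(s|v)\ge\rho^3/2$.

\emph{Step 2: the receiver sees changes of the input pmf.}
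Define
\[
r_v=\|P_{X\tY|v}-P_{X|v}P_{\tY|X}\|,\qquad\ell_v=\|P_{X|v}-P_X\|,\qquad\ell_{vs}=\|P_{X|vs}-P_X\| .
\]
Pinsker's inequality gives $\EE[r_V^2]\le2I(V;\tY|X)\le2I_Z$. Since $S$ is independent of $X$, we have $I(V;S)\le I(V;S|X)\le I_Z$, and therefore
\[
\EE\|P_{\tY|V}-P_{\tY}\|^2\le2I(V;\tY)\le2(I_Z+I_Y).
\]
By (A2), $\rho\,\ell_v\le r_v+\|P_{\tY|v}-P_{\tY}\|$.

Taking marginals shows that $\|P_{XS|v}(\cdot,s)-P_S(s)P_{X|v}\|$ and $|P(s|v)-P_S(s)|$ are both at most $r_v$. Thus $P(s|v)\|P_{X|vs}-P_{X|v}\|\le2r_v$, and Step 1 gives $\ell_{vs}\le\ell_v+4r_v/\rho^3$. Altogether,
\begin{align}\label{eq:s2}
\EE[\ell_{VS}^2]\le C(I_Z+I_Y).
\end{align}

\emph{Step 3: the separator barely sees such changes.}
Let $G$ be either $J$ or $(J,N_1,N_2)$. Fix $(v,s)$, and put
\[
P=P_{G|s},\qquad P'=P_{G|vs},\qquad P''=\sum_xP(x|v,s)P_{G|xs}.
\]
By \eqref{eq:weak}, $P(g|x,s)$ is $1+O(\tau)$ times a pmf that does not depend on $x$. Hence $|P''(g)-P(g)|\le C\tau\ell_{vs}P(g)$. Also $\|P'-P\|\le\sqrt{2D(P'\|P'')}+\ell_{vs}$. Using $\log u\le u-1$, we find
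\begin{align*}
D(P'\|P)&=D(P'\|P'')+\sum_gP'(g)\log\frac{P''(g)}{P(g)}\\
&\le D(P'\|P'')+\sum_g\bigl(P'(g)-P(g)\bigr)\frac{P''(g)-P(g)}{P(g)}\\
&\le D(P'\|P'')+C\tau\bigl(\ell_{vs}^2+D(P'\|P'')\bigr).
\end{align*}
By convexity, the average of $D(P'\|P'')$ over $(V,S)$ is at most $I(V;G|XS)$, which in turn is at most $I_Z$. With \eqref{eq:s2}, this gives
\[
I(V;G|S)\le I(V;G|XS)+C\tau(I_Z+I_Y).
\]
For $C\tau\le1$, it follows from \eqref{eq:s1} that
\begin{align}\label{eq:s3}
I(V;SG)-I(V;\tY)=I(V;G|S)-I_Y\le I(V;G|XS)+C\tau\nu_0 .
\end{align}

\emph{Step 4: the two choices of $G$.}
Note that $I(V;Z|XS)\le I_Z\le C\nu_0$. For $G=J$, \eqref{eq:J} and \eqref{eq:doeblin} give $I(V;J|XS)\le C\tau\nu_0$.

For $G=(J,N_1,N_2)$, use $P(y|x,s,z)\ge(1-2\delta)P(y|x,s)$, which follows from \eqref{eq:coupled}. Then \eqref{eq:doeblin} gives
\[
I(V;G|XS)\le I(V;Z|XS)=\nu_0+I(V;Y|XS)\le(1+C\delta)\nu_0 .
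\]
Inserting these two bounds into \eqref{eq:s3} proves the lemma.

\section{Proof of Lemma \ref{lem:dist}}\label{app:dist}

By symmetry, take $k=1$. Let $B=(W_1,A,Z_1,J)$. The estimate in \eqref{eq:dist} is a function of $(B,F_1)$.

\emph{Step 1: improving on $\psi_1$ requires information.}
By (ii) and \eqref{eq:weak}, the pmf of $S$ given $B$ is proportional to $P_S(s)P_1^\circ(Z_1|X_1,s)(1+O(\tau))$. Under this pmf, (A3) shows that every $\hat s\ne\psi_1(X_1,Z_1)$ has expected distortion at least $\rho/2$ above that of $\psi_1(X_1,Z_1)$.

Now condition also on $F_1$, and let $u=D(P_{S|BF_1}\|P_{S|B})$. By Pinsker's inequality, the excess distortion of $\hat s$ is at least
\[
\rho/2-d_{\max}\sqrt{2u}\ge-d_{\max}^2u/\rho .
\]
The last bound also holds for $\hat s=\psi_1(X_1,Z_1)$, whose excess is zero. Averaging gives
\begin{align}\label{eq:t1}
D_1\ge\EE[c_1(X)]-C\,I(F_1;S|B).
\end{align}

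\emph{Step 2: the unused table entries.}
Given $(B,S)$, the table $N_1$ is independent of $F_1$. Each table with $n_1(X_1)=Z_1$ has conditional probability at least $\theta=\rho^{|\Xc_1|}$. By \eqref{eq:doeblin},
\[
I(F_1;S|BN_1)=I(F_1;S|B)-I(F_1;N_1|B)\ge\theta\,I(F_1;S|B).
\]
The pair $(B,N_1)$ is equivalent to $(W_1,A,K_1)$, and $S$ is part of $K$. So \eqref{eq:flow} yields
\begin{align}\label{eq:t2}
\theta\,I(F_1;S|B)\le I(F_1;K|W_1AK_1)=I(A;K_1|W_1U_1).
\end{align}

\emph{Step 3: the information that crosses over.}
By (i) and (ii), the pmf of $K_1$ given $(W_1,A)$ is
\[
P'=\sum_{x_2}P(x_2|U_2)P_{K_1|X}(\cdot|X_1,x_2).
\]
Let $P''$ be the same mixture with weights $b_2(U_1)$. Since $P''$ is determined by $(W_1,U_1)$, we have $I(A;K_1|W_1U_1)\le\EE[D(P'\|P'')]$.

By \eqref{eq:weak}, $P_{K_1|X}(\cdot|x)$ is $1+O(\tau)$ times a pmf that does not depend on $x$. Hence, for every value $g$ of $K_1$,
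\[
|P'(g)-P''(g)|\le C\tau\,\|P_{X_2|U_2}-b_2(U_1)\|\,P''(g).
\]
It follows that
\[
D(P'\|P'')\le\sum_g\frac{(P'(g)-P''(g))^2}{P''(g)}\le C\tau^2\|P_{X_2|U_2}-b_2(U_1)\|^2 .
\]
Combining this with \eqref{eq:t1} and \eqref{eq:t2} proves the lemma.

\end{document}
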